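# Semi-autonomous Rotational Motion Navigation with Passivity-short Operators: Large-angle Convergence and Sharp Shortage Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the virtual-leader architecture of Terunuma, Nakamura and Hatanaka for human-guided attitude control on $SO(3)$. Their convergence theorem requires a passive operator who keeps the attitude error below $90^\circ$ at all times. We relax both requirements without changing the control law. First, suppose that the error stays within $\theta<90^\circ$, that the average attitude starts less than $180^\circ-\theta$ from the reference, and that the operator meets regularity and detectability conditions. Convergence then survives a high-frequency passivity shortage of any level below $k_s\cos\theta$, where $k_s$ is the coupling gain, and this level cannot be raised. Second, we remove the bound on the error for operators who obey a three-parameter dissipation inequality, which also permits a shortage. We determine, up to its boundary, the parameter range in which all trajectories approach the equilibrium set for every coupling gain. In this range, stable finite-dimensional linear operators reach the reference exponentially from almost every initial state.

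## 1. Introduction

Semi-autonomous navigation lets a human steer a group of robots as a whole while the robots handle their own coordination. Stealthy control keeps the two tasks apart by confining the autonomous inputs to motions that leave the group average unchanged (Terunuma et al. (2026a)). It has recently been extended to $SE(3)$ by Terunuma et al. (2026c), whose main theorem establishes this decoupling for the average pose. After decoupling, one still has to show that the loop closed through the human converges.

For rotational motion on $SO(3)$, the best result known to us is due to Terunuma et al. (2026b). They couple the average attitude to a virtual leader and prove convergence under two main hypotheses: the operator is passive, and the operator keeps the leader less than $90^\circ$ from the reference forever. The first fails above about 2 rad/s for one of their two identified models, and they leave passivity-short operators as an open problem. The second constrains the unknown trajectory and excludes large maneuvers. Passivity shortage has been treated for translational and planar motion (Atman et al. (2018), Kanazawa et al. (2023), Hatanaka et al. (2024)), but those results do not cover $SO(3)$.

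In this paper, we relax both hypotheses for the same control law. Several of our tools are classical. Operators are described by integral quadratic constraints (Megretski and Rantzer (1997)), and frequency-dependent loss of passivity goes back at least to Griggs et al. (2007). Combining a bounded potential with a derivative bound comes from Popov's method for pendulum-like systems (Leonov et al. (1996)). The new ingredients are two dissipation inequalities with optimal constants for the coupled attitudes.

Our contributions are the following.

i) Theorem 1 extends the theorem of Terunuma et al. (2026b). If the error stays within $\theta<90^\circ$, it admits a high-frequency shortage below $k_s\cos\theta$ and initial average errors below $180^\circ-\theta$. Both bounds are sharp (Proposition 1).

ii) Theorem 2 needs no bound on the error. It assumes instead a dissipation inequality that requires strict passivity at low frequencies and permits a shortage at high frequencies. Its parameter condition is sharp as a condition for all coupling gains (Proposition 2). Passivity alone cannot give convergence from every initial state, even with another smooth time-invariant interface on a compact manifold (Proposition 3).

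iii) For stable linear operators satisfying a frequency-domain test, we obtain almost global exponential convergence. For a proportional operator with reaction delay, explicit bounds on the gain and delay give convergence from every initial error below $180^\circ$ when the leader starts at the average.

## 2. Scenario and Objective

We adopt the setting of Terunuma et al. (2026b). The attitudes $R_i\in SO(3)$ of $n$ rigid bodies obey

$$\dot R_i=R_i\hat\omega_i,\qquad \omega_i=\omega_{\mathrm ai}+R_i^\top\tilde\omega^s_{\mathrm h}.\tag{1}$$

Here $\hat vz=v\times z$, the inverse of $\wedge$ is $\vee$, and $\mathrm{sk}(A)=(A-A^\top)/2$. Let $\bar d$ be the unit vector along $\sum_iR_i\mathrm e_3$, a sum that is assumed not to vanish. The autonomous inputs $\omega_{\mathrm ai}$ are stealthy, meaning that they do not contribute to $\dot{\bar d}$. Hence $\bar d=\bar R\mathrm e_3$, where the quasi-average solves $\dot{\bar R}=\hat{\tilde\omega}^s_{\mathrm h}\bar R$ with $\bar R(0)\mathrm e_3=\bar d(0)$.

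The operator watches a virtual leader $\dot R_l=R_l\hat\omega_l$ and issues a body velocity command $u$. With the gain $k=k_s>0$, the control law is

$$\tilde\omega^s_{\mathrm h}=k\bar R\,\mathrm{sk}(\bar R^\top R_l)^\vee,\qquad \omega_l=k\,\mathrm{sk}(R_l^\top\bar R)^\vee+u.\tag{2}$$

The reference $R_r$ is constant throughout and is known only to the operator. With $d_r=R_r\mathrm e_3$ and $d_l=R_l\mathrm e_3$, the objective is

$$\lim_{t\to\infty}\|\bar d-d_r\|=0.\tag{3}$$

Let $\angle R\in[0,\pi]$ denote the rotation angle of $R$, and define

$$\phi(R)=\tfrac12\mathrm{tr}(I_3-R),\qquad \sigma(R)=\mathrm{sk}(R)^\vee,\qquad J(R)=\tfrac12\{\mathrm{tr}(R)I_3-R^\top\}.$$

Then $\phi(R)=1-\cos\angle R$, $\|\sigma(R)\|=\sin\angle R$ and $\|J(R)\|\le1$. Along $\dot R=R\hat\omega$, we have the standard identities

$$\tfrac{d}{dt}\phi(R)=\sigma(R)^\top\omega,\qquad \tfrac{d}{dt}\sigma(R)=J(R)\omega.\tag{4}$$

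We use the variables

$$X=R_r^\top\bar R,\quad Y=R_r^\top R_l,\quad E=X^\top Y,\quad e=-\sigma(Y),\quad w=\sigma(E),$$

where $e$ is the input to the operator. Since $\hat w$ commutes with $E$, the closed loop reads

$$\dot X=kX\hat w,\qquad \dot Y=Y(u-kw)^\wedge,\qquad \dot E=E(u-2kw)^\wedge.\tag{5}$$

**Assumption 1.**

- The command $u$ is bounded and uniformly continuous.
- If $u\to0$ and $\dot R_l\to0$, then $d_l\to d_r$.

**Remark 1.** Terunuma et al. (2026b) assume a time-invariant operator with bounded state who sends $u\equiv0$ only if $d_l\equiv d_r$, and they apply LaSalle's principle. In the usual setting of that principle, a finite-dimensional model with locally Lipschitz data, these hypotheses imply Assumption 1. Boundedness gives the first item, and invariance of the limit set gives the second. Their theorem asserts (3) if, in addition, $\angle Y(t)<\pi/2$ for all $t$, $\angle X(0)\le\pi/2$, and, for some $\beta\ge0$,

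$$\int_0^\tau e^\top u\,dt\ge-\beta\qquad\forall\tau\ge0.\tag{6}$$

We use Barbalat's lemma in the following form: if a function has a finite limit and a uniformly continuous derivative, then the derivative tends to zero.

## 3. Semi-autonomous Attitude Control with Passivity-short Operators

This section first extends the existing theorem to passivity-short operators, then removes the bound on $\angle Y$, and finally shows that the constants are optimal.

### 3.1 Bounded Attitude Error

For $p>0$, let $e_p$ be the output of the high-pass filter $s/(s+p)$ driven by $e$:

$$e_p=e-\zeta,\qquad \dot\zeta=p\,e_p,\qquad \zeta(0)=0.$$

**Assumption 2.** There are $\theta\in(0,\pi/2]$, $p>0$ and $\nu,\beta\ge0$ such that the following hold.

- $\angle Y(t)\le\theta$ for all $t\ge0$.
- The operator satisfies
$$\int_0^\tau\big(e^\top u+\nu\|e_p\|^2\big)dt\ge-\beta\qquad\forall\tau\ge0.\tag{7}$$

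Thus $\nu$ is the level of the shortage and $p$ is its corner frequency. We consider initial states with

$$\angle X(0)\le\theta\quad\text{or}\quad\angle X(0)<\pi-\theta.\tag{8}$$

The first lemma extends Lemma 1 of Terunuma et al. (2026b).

**Lemma 1.** Under the first item of Assumption 2 and (8), $\limsup_{t\to\infty}\angle X(t)\le\theta$. If $\angle X(0)\le\theta$, then $\angle X(t)\le\theta$ for all $t$.

*Proof.* Lift $X$ and $Y$ continuously to unit quaternions with scalar parts $x_0$ and $y_0$, where $x_0(0)>0$ and $y_0\ge r:=\cos(\theta/2)$. Let $\kappa$ be the inner product of the two quaternions. Then (5) gives

$$\dot x_0=k\kappa(y_0-\kappa x_0).$$

For $x_0\in[0,r]$, we have $r-x_0\le y_0-\kappa x_0\le2$. The triangle inequality on $S^3$ also yields

$$\kappa\ge\kappa_*(x_0):=\cos(\arccos x_0+\theta/2).$$

The function $\kappa_*$ is increasing and Lipschitz on $[0,r]$, and $\kappa_*(r)=\cos\theta\ge0$. Hence $\dot x_0\ge-L(r-x_0)$ on $[0,r]$ for some constant $L$. By Gronwall's inequality, the set $\{x_0\ge r\}$ is forward invariant.

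If $\theta<\angle X(0)<\pi-\theta$, then $\kappa_0:=\kappa_*(x_0(0))>0$. While $x_0<r$, it increases and satisfies $\dot x_0\ge k\kappa_0(r-x_0)$. Therefore $\liminf x_0\ge r$. $\square$

The next lemma quantifies the energy dissipated by the coupling. Define

$$f=\sigma(Y)-\sigma(X),\qquad g=J(X)w,\qquad D=f^\top w.$$

**Lemma 2.** Let $\theta\in(0,\pi/2]$, $c=\cos\theta$ and $\angle X,\angle Y\le\theta$. Then

$$\|g-c^2f\|^2\le2(1+c)(1-c^2)\big(D-c\|f\|^2\big).\tag{9}$$

In particular, $D\ge0$. If $D=0$, then either $Y=X$, or $Y=X^\top$ and $\angle X=\pi/2$.

*Proof.* Write $E=\exp(2\delta\hat\xi)$ with $\|\xi\|=1$ and $\delta\in[0,\pi/2]$, so that $w=\xi\sin2\delta$. The geodesic $R(s)=X\exp((s-b)\hat\xi)$ passes through $X$ at $s=b$ and through $Y$ at $s=a:=b+2\delta$.

Choose the offset $b$ so that the scalar part of the quaternion of $R(s)$ is maximal at $s=0$. That quaternion is then

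$$\cos\tfrac s2\,(\sqrt h,\mathbf m)+\sin\tfrac s2\,(0,\mathbf n),\qquad \|\mathbf m\|^2=1-h,\quad\|\mathbf n\|=1,\quad\mathbf m^\top\mathbf n=0,$$

for some $h\in(0,1]$. Consequently,

$$\phi(R(s))=2-h(1+\cos s),\qquad \sigma(R(s))=\sqrt h\,\{(1+\cos s)\mathbf m+\mathbf n\sin s\}.$$

The angle bounds become $h(1+\cos a)\ge1+c$ and $h(1+\cos b)\ge1+c$. Since $h\le1$ and $z^2/(1+z)$ increases on $[0,1]$, they imply

$$\cos a\ge c,\quad\cos b\ge c,\quad h\cos^2b\ge c^2,\quad h\sin^2b\ge(1+c)(1-\cos b).\tag{10}$$

Put $\mu=b+\delta$ and $N=4h\sin^2\delta$. By (4), $\sigma(R(s))^\top\xi=h\sin s$, and $g$ is $\sin2\delta$ times the derivative of $\sigma(R(s))$ at $s=b$. Therefore

$$\begin{aligned}
D&=h(\sin a-\sin b)\sin2\delta=\tfrac12N(\cos a+\cos b),\\
f&=2\sqrt h\sin\delta\,(\mathbf n\cos\mu-\mathbf m\sin\mu),\\
g&=2\sqrt h\sin\delta\cos\delta\,(\mathbf n\cos b-\mathbf m\sin b),\\
f-g&=-2\sqrt h\sin^2\delta\,(\mathbf m\cos b+\mathbf n\sin b).
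\end{aligned}$$

Taking norms and using (10), we obtain

$$\|f\|^2=N(1-h\sin^2\mu),\qquad\|g\|^2=N\cos^2\delta\,(1-h\sin^2b),$$

$$\|f-g\|^2=N\sin^2\delta\,(1-h\cos^2b)\le N(1-c^2)\sin^2\delta.$$

It follows that

$$\begin{aligned}
\|g-c^2f\|^2&=(1-c^2)(\|g\|^2-c^2\|f\|^2)+c^2\|f-g\|^2\\
&\le(1-c^2)N\{\cos^2\delta\,(1-c^2-h\sin^2b)+c^2h\sin^2\mu\}\\
&\le(1-c^2)N\{(1+c)(\cos b-c)+c^2h\sin^2\mu\},
\end{aligned}$$

where the last line uses the second and fourth inequalities in (10). On the other hand, $\cos a\ge c$ gives

$$D-c\|f\|^2\ge N\{\tfrac12(\cos b-c)+ch\sin^2\mu\}.$$

Since $c^2\le2c(1+c)$, the last two displays prove (9).

Finally, $D=0$ requires $\delta=0$ or $\cos a=\cos b=0$. In the latter case $h=1$, so $X$ and $Y$ are rotations by $\pm\pi/2$ about $\mathbf n$. $\square$

Let us define

$$\gamma(c)=\sqrt{c^4+2c(1+c)(1-c^2)},$$

which satisfies $\gamma(1)=1$ and $\gamma<1.22$ on $[0,1]$.

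**Theorem 1.** Consider the system (5) under Assumptions 1 and 2, with an initial state satisfying (8). Suppose that either $\nu=0$, or

$$\nu<k\cos\theta\quad\text{and}\quad p>k\,\gamma(\cos\theta).\tag{11}$$

Then (3) holds.

*Proof.* We start from the energy used by Terunuma et al. (2026b). By (4) and (5),

$$\tfrac d{dt}\{\phi(X)+\phi(Y)\}=-e^\top u-kD.\tag{12}$$

We first show that $D$ is integrable. If $\theta=\pi/2$, then $\nu=0$, and Lemmas 1 and 2 give $D\ge0$. Integrability follows from (7) and (12).

Suppose now that $\theta<\pi/2$. We may assume (11), because $p$ is immaterial when $\nu=0$. Enlarge $\theta$ slightly while preserving (11), and set $c=\cos\theta$. By Lemma 1, both $\angle X$ and $\angle Y$ are at most this new $\theta$ after some time $t_0$.

Let $\chi=-\zeta-\sigma(X)$. Then $e_p=\chi-f$ and $\dot\chi=p(f-\chi)-kg$. Since $p>kc^2$, for $t\ge t_0$ we have

$$\begin{aligned}
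\|e_p\|^2+\frac d{dt}\frac{\|\chi\|^2}{p-kc^2}
&=\|f\|^2-\frac{2k\chi^\top(g-c^2f)+(p+kc^2)\|\chi\|^2}{p-kc^2}\\
&\le\|f\|^2+\frac{k^2\|g-c^2f\|^2}{p^2-k^2c^4}\le\frac Dc.
\end{aligned}$$

The first inequality maximizes over $\chi$, and the second uses (9) and (11). Hence the nonnegative function

$$U=\phi(X)+\phi(Y)+\frac{\nu\|\chi\|^2}{p-kc^2}$$

satisfies

$$\dot U\le-(e^\top u+\nu\|e_p\|^2)-(k-\nu/c)D.$$

Together with (7) and $\nu<kc$, this shows that $D$ is integrable.

In both cases $\dot D$ is bounded, so $D\to0$. By Lemma 2 and compactness, $(X,Y)$ approaches one of the two disjoint compact sets

$$\{Y=X\},\qquad\{Y=X^\top,\ \angle X=\pi/2\}.$$

Since $w$ vanishes on both, $w\to0$ and $\dot X\to0$. The derivatives $\dot X$ and $\dot Y$ are uniformly continuous. Barbalat's lemma, applied to $Y-X$ or $Y-X^\top$, therefore gives $\dot Y\to0$, and so $u\to0$.

Assumption 1 now yields $Y\mathrm e_3\to\mathrm e_3$, and thus also $Y^\top\mathrm e_3\to\mathrm e_3$. In either case $X\mathrm e_3\to\mathrm e_3$, which is (3). $\square$

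**Remark 2.** The case $\theta=\pi/2$, $\nu=0$ contains the theorem recalled in Remark 1. At the other extreme, the linearization of (5) at the target is $-u=\{s+ks/(s+k)\}e$, whose passivity excess is $k\omega^2/(\omega^2+k^2)$. Condition (11) recovers this whole curve as $\theta\to0$.

**Remark 3.** Suppose that the second equation of (2) uses its own gain $k_l>0$. Replacing $\phi(X)$ by $(k_l/k)\phi(X)$ in the proof changes the first condition in (11) to $\nu<k_l\cos\theta$ and leaves the second unchanged. For $\theta<\pi/2$, any given pair $(\nu,p)$ can then be accommodated by the two gains.

### 3.2 Unrestricted Attitude Error

We now drop the bound on $\angle Y$. For $\varepsilon,\rho>0$ and $\eta\ge0$, define the supply rate

$$Q=e^\top u-\varepsilon\|e\|^2-\rho\|u\|^2+\eta\|\dot e\|^2.$$

**Assumption 3.** The command $u$ is locally square integrable, and for some $\beta\ge0$,

$$\int_0^\tau Q\,dt\ge-\beta\qquad\forall\tau\ge0.\tag{13}$$

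The last term of $Q$ allows a passivity shortage when the error changes quickly. The relevant parameter condition is

$$\rho>\eta,\qquad 2\sqrt\varepsilon\left(\sqrt{\rho-\eta}+\sqrt{4\rho-\eta}\right)>1.\tag{14}$$

For $\rho>\eta$, set $\alpha_1=\sqrt{\rho-\eta}$, $\alpha_2=\sqrt{4\rho-\eta}$ and $\alpha=\alpha_1+\alpha_2$. We use the energy function

$$V=m_1\phi(Y)+m_2\phi(E),\qquad m_1=1+\frac{\alpha_1}\alpha,\quad m_2=k(4\rho-2\eta+2\alpha_1\alpha_2)>0.$$

**Lemma 3.** Let (14) hold, and put $z=u-2kw$ and $\psi=\alpha_2kw-\alpha_1z$. There is $\lambda>0$ such that every trajectory of (5) satisfies

$$\dot V+Q\le-\lambda(\|e\|^2+\|\psi\|^2),\tag{15}$$

$$\alpha_1^2\|z\|^2+\alpha_2^2k^2\|w\|^2=\|\psi\|^2+2k\alpha_1\alpha_2\tfrac d{dt}\phi(E).\tag{16}$$

*Proof.* We use only the following consequences of (4) and (5):

$$\tfrac d{dt}\phi(Y)=-e^\top(z+kw),\qquad\tfrac d{dt}\phi(E)=w^\top z,\qquad\|\dot e\|\le\|z+kw\|.\tag{17}$$

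Expanding $\|\psi\|^2$ gives (16). Substituting $u=z+2kw$, we obtain

$$e^\top u+m_1\tfrac d{dt}\phi(Y)=\frac{e^\top\psi}\alpha,\qquad
\rho\|u\|^2-\eta\|z+kw\|^2=\|\psi\|^2+m_2\tfrac d{dt}\phi(E).$$

Therefore

$$\dot V+Q\le-\varepsilon\|e\|^2+\frac{e^\top\psi}\alpha-\|\psi\|^2.$$

The right-hand side is negative definite in $(e,\psi)$ because $4\varepsilon\alpha^2>1$. $\square$

**Theorem 2.** Consider the system (5) under Assumption 3 and (14). For every $k>0$ and every initial state, $e$, $u$ and $w$ are square integrable, and each of $\angle Y$ and $\angle E$ converges to $0$ or $\pi$. Moreover, (3) holds if both of the following conditions are met.

- (A) Either $V(0)+\beta<2m_1$, or Assumption 1 holds.
- (B) Either $V(0)+\beta<2m_2$, or $\angle E(0)\le\pi/2$ and $\|u(t)\|\le2k$ for all $t$.

Under (B) and the first alternative of (A), the stronger conclusion $\bar R\to R_r$ holds.

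*Proof.* Integrating (15) and using (13) gives

$$V(\tau)+\lambda\int_0^\tau(\|e\|^2+\|\psi\|^2)dt\le V(0)+\beta.\tag{18}$$

Thus $e,\psi\in L_2$. Since $\phi$ is bounded, (16) gives $z,w\in L_2$, and hence $u,\dot e,\dot w\in L_2$. A function in $L_2$ whose derivative is in $L_2$ tends to zero. Therefore $\sin\angle Y\to0$ and $\sin\angle E\to0$, and the first claim follows by continuity.

Under the first alternative of (B), (18) keeps $\phi(E)$ away from $2$. Under the second,

$$\tfrac d{dt}\phi(E)\le2k\|w\|(1-\|w\|)\le2k(1-\|w\|^2)=2k\{\phi(E)-1\}^2,$$

so $\phi(E)\le1$ for all time by comparison. In both cases $E\to I_3$.

Under the first alternative of (A), (18) likewise gives $Y\to I_3$, and so $X\to I_3$. Under the second, Barbalat's lemma gives $u\to0$. Then $\dot R_l\to0$ and $d_l\to d_r$, which together with $E\to I_3$ proves (3). $\square$

Condition (B) can be enforced by initializing $R_l(0)=\bar R(0)$ and limiting the command. The experiments of Terunuma et al. (2026b) meet it, with $\|u\|\le1$ and $k\ge2.5$. For this initialization and $\beta=0$, the first alternative of (A) is just $\angle Y(0)<\pi$.

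**Remark 4.** For $\eta=0$, (14) reads $\varepsilon\rho>1/36$. In the language of Chen et al. (2021), the threshold corresponds to an $L_2$ angle of $\arccos(1/3)\approx70.5^\circ$ between error and command. Passivity corresponds to $90^\circ$.

**Remark 5.** Assumption 3 involves all three components of $e$. An operator who ignores rotation about $d_l$ can instead be described by the pointing error $e=\mathrm e_3\times R_l^\top d_r$. Then (17) holds with $1-d_l^\top d_r$ in place of $\phi(Y)$. Theorem 2, apart from its last sentence, therefore holds with the angle between $d_l$ and $d_r$ in place of $\angle Y$.

### 3.3 Sharpness

We construct counterexamples of the form $X=\exp(b\hat{\mathrm e}_1)$, $Y=\exp(a\hat{\mathrm e}_1)$. Identifying vectors with their first components, (5) becomes

$$\dot b=k\sin(a-b),\qquad u=\dot a+\dot b,\qquad e=-\sin a.\tag{19}$$

Call a smooth solution an *oscillation* if $(a,b)$ is eventually periodic and $b$ is not eventually constant. An oscillation violates (3). It satisfies Assumption 1, since $a$ cannot be eventually constant and so $\dot R_l\not\to0$.

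Write $\langle\cdot\rangle$ for the long-run mean. Along an oscillation, each of (6), (7) and (13) holds for some $\beta$ whenever its integrand has positive mean. Moreover,

$$\langle eu\rangle=-\langle\dot b\sin a\rangle=-k\langle(\sin a-\sin b)\sin(a-b)\rangle.\tag{20}$$

**Proposition 1.** Let $k>0$. In each of the following cases there is an oscillation with $\angle Y\le\theta$ and the stated properties.

- (a) For $\theta\in(0,\pi/2]$, $\nu>k\cos\theta$ and any $p>0$, it satisfies (7) and $\angle X\le\theta$.
- (b) For $\theta\in(\pi/2,\pi)$, it satisfies (6) and $X(0)=Y(0)=I_3$.
- (c) For $\theta\in(0,\pi/2]$, it satisfies (6), and $\angle X(0)$ is any prescribed value in $(\pi-\theta,\pi]$.

*Proof.* (a) Decreasing $\theta$ slightly if necessary, assume $\theta<\pi/2$. For a $1$-periodic function $a_0$ with values in $[-\theta,\theta]$, define $b_*\in[-\theta,\theta]$ by $\langle\sin(a_0-b_*)\rangle=0$, and put

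$$\Lambda=-k\langle\sin a_0\sin(a_0-b_*)\rangle+\nu\{\langle\sin^2a_0\rangle-\langle\sin a_0\rangle^2\}.$$

For a square wave with values $\pm\theta$ and mean $\ell\theta$, where $0<\ell<1$,

$$\tan b_*=\ell\tan\theta,\qquad\Lambda=(\nu-k\cos b_*)(1-\ell^2)\sin^2\theta.$$

This is positive for $\ell$ near $1$. Mollification gives a smooth nonconstant $a_0$ with $\Lambda>0$.

Set $a(t)=a_0(t/T)$. The period map of the first equation in (19) sends $[-\theta,\theta]$ into itself, so there is a $T$-periodic solution $b$. It is nonconstant because $a$ is nonconstant and $|a-b|<\pi$.

The range of $b$ has length at most $kT$, and $\langle\sin(a-b)\rangle=0$. Hence $b\to b_*$ uniformly as $T\to0$. Likewise, the periodic steady state of $\zeta$ tends uniformly to $\langle e\rangle$. Thus $\langle eu+\nu e_p^2\rangle\to\Lambda>0$, and any small $T$ works.

(b) Every smooth $b$ with $|\dot b|<k$ solves (19) with $a=b+\arcsin(\dot b/k)$. Let $b$ rise slowly from $b(0)=\dot b(0)=0$ and eventually equal $b_0+r\sin t$, where $b_0\in(\pi/2,\theta)$ and $r>0$ is small. Then $|a|\le\theta$, and eventually $a,b\in(\pi/2,\theta)$. The sine decreases on this interval, so (20) is positive.

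(c) Take $b=\pi+b_1$ and $a=b_1-\arcsin(\dot b_1/k)$, where $b_1=b_0+r\sin t$, $b_0\in(-\theta,0]$ and $r>0$ is small. Then (19) holds, $|a|,|b_1|<\theta$, and $\angle X(0)=\pi+b_0$. Finally,

$$\langle eu\rangle=-\langle\dot b_1(\sin a-\sin b_1)\rangle=k\langle(\sin a-\sin b_1)\sin(a-b_1)\rangle>0.\qquad\square$$

**Proposition 2.** Suppose that $\rho<\eta$, or that $\rho>\eta$ and $2\sqrt\varepsilon\,\alpha<1$. Then for some $k>0$ there is an oscillation satisfying Assumption 3, $\angle E\le\pi/2$ and $\|u\|\le2k$.

*Proof.* For $\omega,q>0$, take

$$k=\omega/q,\qquad b=\pi+r\cos\omega t,\qquad a=b+\arcsin(\dot b/k).$$

The bounds on $E$ and $u$ hold for small $r>0$. Up to $O(r^3)$, the signals $e$ and $u$ are sinusoids with phasors $r(1+jq)$ and $j\omega r(2+jq)$. Hence

$$\langle Q\rangle=\frac{r^2}2\Big[\omega q-\varepsilon(1+q^2)-\omega^2\{4\rho-\eta+(\rho-\eta)q^2\}\Big]+O(r^4).$$

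If $\rho<\eta$, the bracket becomes positive when first $q$ and then $\omega$ is taken large. If $\rho>\eta$, choose $q^2=\alpha_2/\alpha_1$. The bracket is then

$$\omega q-\varepsilon\alpha/\alpha_1-\omega^2\alpha\alpha_2.$$

Its discriminant $q^2(1-4\varepsilon\alpha^2)$ is positive, so the bracket is positive for some $\omega>0$. $\square$

**Remark 6.** Like (6), our inequalities constrain the closed-loop signals. The oscillations can also be produced by causal operators that satisfy them for every input. Such an operator plays the constructed command while the inequality, with a slightly enlarged $\beta$, remains strict. If equality is ever reached, it switches permanently to $u=e$ for (6) and (7), or to $u=e/(2\rho)$ for (13). The last choice needs $4\varepsilon\rho\le1$, without which no operator satisfies (13) for a constant nonzero input.

The next result shows that the need for more than passivity is not specific to (2). Its compactness step is a continuous-time version of a lemma of Peres (1988).

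**Proposition 3.** Replace (2) by any smooth system $\dot v=F(v,u)$ on a compact manifold without boundary, with continuous outputs $R_l(v)$ and $\bar d(v)$, all independent of $R_r$. Fix $u_0\ne0$. Then there are a reference and an initial state for which $u\equiv u_0$ satisfies Assumption 1 and (6), while (3) fails.

*Proof.* Assumption 1 holds trivially. Let $\mathcal K$ be a minimal set of the flow with $u=u_0$. Fix $v_0\in\mathcal K$ and an invariant probability measure on $\mathcal K$. Let $\ell(R_r)$ be the mean, under this measure, of

$$e^\top u_0=\tfrac12\mathrm{tr}(R_r^\top R_l\hat u_0).$$

The function $\ell$ is linear in $R_r$, so its Haar average is zero. Thus $\{\ell\ge0\}$ has nonempty interior, and we can choose $R_r$ in it with $d_r\ne\bar d(v_0)$.

Suppose that from each point of $\mathcal K$ the integral in (6) falls below $-1$ at some time. By compactness, these times can be bounded by a common $T$. Concatenation then bounds the integral by $C-\tau/T$, with $C$ uniform on $\mathcal K$. Averaging gives $\ell(R_r)<0$, a contradiction.

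Hence (6) holds with $\beta=1$ from some point of $\mathcal K$. By minimality, its orbit accumulates at $v_0$, so (3) fails. $\square$

## 4. Models of the Human Decision Process

This section turns the assumptions into tests on operator models.

### 4.1 Passivity Index

Let $u=H(s)e$ with $H$ proper, rational and stable. Suppose that

$$\tfrac12\lambda_{\min}\big(H(j\omega)+H^{\mathsf H}(j\omega)\big)\ge-\frac{\nu\omega^2}{\omega^2+p^2}\qquad\forall\omega.\tag{21}$$

Then (7) follows from Parseval's identity applied to $e$ truncated at $\tau$. Indeed, since $\|e\|\le1$, the free response of $H$ and the tail of the filter contribute only bounded terms.

Assumption 1 also holds if $H(0)$ is nonsingular and $\angle Y\le\pi/2$. The command is bounded and Lipschitz, and $\dot R_l\to0$ implies $u-H(0)e\to0$. Thus $u\to0$ forces $e\to0$.

Both arguments apply to the two-channel models of Terunuma et al. (2026b), because $e_1,e_2\to0$ and $\angle Y\le\pi/2$ already imply $d_l\to d_r$. For their gain $k=2.5$ and $\theta=45^\circ$, (11) admits $\nu=1.75$ and $p=3.05$. The index may then be as low as $-0.52$ at 2 rad/s and may approach $-1.75$ at high frequencies. Their model coefficients are not listed, so we have not tested (21) on their data.

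### 4.2 Reaction Delay

Consider $u(t)=Ke(t-T)$ with $K,T>0$ and the history $e(t)=e(0)$ for $t\le0$. Its passivity index is $K\cos\omega T$, so this operator is never passive.

**Corollary 1.** If $KT\le5/4$, $K\le2k$, $R_l(0)=\bar R(0)$ and $\angle Y(0)<\pi$, then $\bar R\to R_r$.

*Proof.* We have

$$e^\top u=\frac K2\|e\|^2+\frac1{2K}\|u\|^2-\frac K2\|e(t)-e(t-T)\|^2.$$

The Cauchy–Schwarz inequality and a shift of time give, respectively,

$$\int_0^\tau\|e(t)-e(t-T)\|^2dt\le T^2\int_0^\tau\|\dot e\|^2dt,$$

$$\int_0^\tau\|u\|^2dt\le K^2\int_0^\tau\|e\|^2dt+K^2T\|e(0)\|^2.$$

Writing $\frac1{2K}=\frac9{10K}-\frac2{5K}$, we obtain (13) with

$$\varepsilon=\frac K{10},\qquad\rho=\frac9{10K},\qquad\eta=\frac{KT^2}2,\qquad\beta=\frac25KT\|e(0)\|^2.$$

Since $K\eta\le25/32$, we have $\rho>\eta$ and $\varepsilon(4\rho-\eta)>1/4$, which give (14).

Let $\phi_0=\phi(Y(0))<2$. Then $V(0)=m_1\phi_0$ and $\beta\le\phi_0(2-\phi_0)/2<m_1(2-\phi_0)$, so the first alternative of (A) holds. Condition (B) follows from $\|u\|\le K\le2k$. Theorem 2 completes the proof. $\square$

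### 4.3 Linear Models with Unrestricted Error

Consider the operator

$$\dot x=A_{\mathrm h}x+B_{\mathrm h}e,\qquad u=C_{\mathrm h}x+D_{\mathrm h}e,$$

where $A_{\mathrm h}$ is Hurwitz and $(A_{\mathrm h},B_{\mathrm h})$ is controllable. Let $H$ be its $3\times3$ transfer matrix.

**Corollary 2.** Suppose that, for parameters satisfying (14),

$$\tfrac12\big(H(j\omega)+H^{\mathsf H}(j\omega)\big)-\rho H^{\mathsf H}(j\omega)H(j\omega)+\eta\omega^2I_3\succeq\varepsilon I_3\qquad\forall\omega.\tag{22}$$

Then, for every $k>0$, the state $(x,X,Y)$ converges exponentially to $(0,I_3,I_3)$ from every initial state outside a set of measure zero.

*Proof.* Below, $M$ denotes a constant that may change from line to line.

*Step 1: dissipation inequality.* The system with state $(x,e)$ and input $\dot e$ is controllable. Any trajectory segment can therefore be joined to zero at both ends in unit time, using inputs linear in the end states. Parseval's identity and (22), applied to the extended trajectory, give

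$$\int_{t_0}^{t_1}Q\,dt\ge-M\big(\|(x,e)(t_0)\|^2+\|(x,e)(t_1)\|^2\big).\tag{23}$$

Since $x$ is bounded, Assumption 3 holds. By Theorem 2, $G:=\|x\|^2+\|e\|^2+\|w\|^2$ is integrable and tends to zero.

*Step 2: convergence to one equilibrium.* For large $t$, $\phi(Y)$ and $\phi(E)$ differ from their limits by at most $\|e\|^2$ and $\|w\|^2$, respectively. Integrate (15) and (16) over $[t,\infty)$, and use (23) and the stability of $A_{\mathrm h}$. This gives

$$\int_t^\infty G\,ds\le MG(t).$$

Hence $\int_t^\infty G\,ds$ decays exponentially. The closed-loop vector field has norm at most $M\sqrt G$. By the Cauchy–Schwarz inequality on unit intervals, $(x,Y,E)$ converges exponentially to an equilibrium $(0,Y_*,E_*)$.

*Step 3: instability of undesired equilibria.* Each of $Y_*$ and $E_*$ is either $I_3$ or a half-turn about some unit axis $\xi$. Correspondingly, each of $J_Y=J(Y_*)$ and $J_E=J(E_*)$ is either $I_3$ or of the form $-\xi\xi^\top$. For $e\in\operatorname{im}J_Y$ and $w\in\operatorname{im}J_E$, consider

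$$\dot x=A_{\mathrm h}x+B_{\mathrm h}e,\qquad\dot e=-\mu J_Y(u-kw),\qquad\dot w=J_E(u-2kw).\tag{24}$$

For $\mu=1$, this is a quotient of the linearization, so its eigenvalues are eigenvalues of the linearization.

For $\mu\in(0,1]$, the relations (17) hold with $e^\top J_Ye/(2\mu)$ and $w^\top J_Ew/2$ in place of $\phi(Y)$ and $\phi(E)$. By (15), (16) and (23), every bounded solution of (24) has $e,w\in L_2$. Every periodic or constant solution is therefore zero. Thus (24) has no eigenvalue on the imaginary axis, and its number of unstable eigenvalues is constant for $\mu\in(0,1]$.

If $E_*\ne I_3$, then $2k$ is an eigenvalue at $\mu=0$. There is consequently an unstable eigenvalue for small $\mu>0$, and hence for $\mu=1$.

If $E_*=I_3$ and $Y_*\ne I_3$, every positive root of

$$s=\frac{s+k}{s+2k}\,\xi^\top H(s)\xi$$

is an eigenvalue at $\mu=1$. Such a root exists, because the right-hand side is bounded on $[0,\infty)$ and is positive at $s=0$ by (22).

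*Step 4: measure of the exceptional set.* We follow the standard argument in Lee et al. (2019). The center-stable manifold theorem (Shub (1987), Theorem III.7) applies to a fixed point of a $C^1$ diffeomorphism with an eigenvalue outside the unit circle. It provides a neighborhood such that all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

Apply this theorem to the time-one map, and cover the undesired equilibria by countably many such neighborhoods. Every state that converges to an undesired equilibrium lies in an iterated preimage of one of these submanifolds. These preimages form a countable family of null sets, so Step 2 proves the claim. $\square$

## 5. Conclusion

This paper extended the convergence theorem of Terunuma et al. (2026b) to passivity-short operators and to unrestricted attitude errors, with the control law unchanged. For errors bounded by $\theta<90^\circ$, the critical level of high-frequency shortage is $k_s\cos\theta$. For unrestricted errors, (14) gives, up to its boundary, the exact range of the dissipation inequality (13) that forces approach to the equilibrium set for every coupling gain. We have not determined the smallest admissible corner frequency in Theorem 1, or the exact counterpart of (14) for one fixed gain. Testing (21) and (22) on human operation data also remains to be done.
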